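# Debiasing Evaluations on an Unknown Rating Scale: An Identification Threshold and a Cube-Root Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Raters are influenced by the outcome they experienced, and they answer on a coarse scale that each of them reads differently. We study these two effects together. Each of $d\ge3$ items receives $n$ ratings. A rating is an unknown bounded monotone function of quality plus bias plus noise, with the function and the noise i.i.d. across raters. We assume a bi-Lipschitz mean response and $r$ ordered outcome levels, shared by all items, across which the bias rises gradually.

The bias then serves as a ruler. As $r$ grows, the qualities can be recovered up to an affine map if the range of the bias exceeds an explicit threshold. They cannot be recovered if all biases lie in a shorter interval. When the qualities are well connected at the scale of the bias range, the minimax squared error is
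$$\frac1n+\frac1{r^2}+\frac1{(nd)^{2/3}},$$
up to constants and a factor $\log^2(nd)$ in the last term. In particular, the single ratio that describes three qualities cannot be estimated at the parametric rate. The lower bound uses secret sharing among non-commuting maps of the circle.

## 1 Introduction

A student's opinion of a course depends partly on the grade that the student received [2]. An author's opinion of a review depends partly on its verdict. Averaging such opinions penalizes strict instructors and critical reviewers. Wang, Stelmakh, Wei and Shah [1] observed that the outcomes are known to the evaluator and induce a partial ordering on the biases. They used this ordering to estimate quality when each rating is the sum of quality, bias and noise.

Actual ratings are seldom such sums. They are given on a five-point or binary scale, and people are *miscalibrated*: they attach different meanings to the same score [3]. A higher grade may raise the ratings of a mediocre course substantially and barely move those of an excellent one. Handling outcome-induced bias together with miscalibration is a question raised in [1].

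It may seem that quality has no numerical meaning once the scale is unknown. Without bias this is true. Any increasing transformation of the qualities can be absorbed into the scale, so only their ranking can be learned.

The key insight of this work is that the bias supplies the missing unit. Suppose that B students in one course give the same ratings as A students in another. Then the quality gap between the courses equals the bias gap between the grades, whatever the scale. We determine when such comparisons can be chained to recover quality, and how accurately.

### 1.1 Our contributions

We formulate a model with bias, noise and i.i.d. miscalibration (Section 2), and give a polynomial-time estimator with no tuning parameters (Section 3). All results assume a bi-Lipschitz mean response and $r$ shared outcome levels across which the bias rises gradually. We prove the following (Section 4).

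- **An exact threshold.** A subtractive Euclidean algorithm, run on the gaps between the qualities, gives a number $L^*$. If the bias range exceeds $L^*$, our estimator is consistent up to an affine map as $r\to\infty$. If all biases lie in an interval shorter than $L^*$, the qualities are not identifiable.
- **The minimax rate.** Under a connectivity condition on the qualities, the error is $O(n^{-1}+r^{-2}+(nd)^{-2/3})$, for all $n$ and all $d\ge3$.
- **A cube-root barrier.** Our main result is that no estimator improves on this rate, apart from a squared logarithm in the last term. It holds for every ordering with such levels, provided the regularity constant of the model exceeds an absolute constant.

### 1.2 Related work

The guarantees in [1] concern additive ratings with either bias or noise, but not both. Wang and Shah [3] show that arbitrarily miscalibrated ratings carry more information for ranking than comparisons do. Bond and Lang [4] show how conclusions about mean ratings can be reversed by rescaling. Neither work uses outcome-induced bias to fix the scale.

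The principle that two additive factors determine each other's scales is conjoint measurement, due to Luce and Tukey [5]. Levine [6] studied the noiseless problem of transforming a family of curves into parallel ones. For three courses, our threshold is the expression in the periodicity theorem of Fine and Wilf [7]. The subtractive algorithm is known from words with several periods [8] and from the connectedness of discrete planes [9]. We show that it also governs stable statistical recovery.

The closest statistical work is that of Horowitz and Mammen [10]. They obtain optimal nonparametric rates for additive models with an unknown link, assuming at least two derivatives. They ask whether parametric components can be estimated at the root-$n$ rate, as is possible in smooth single-index models [11]. Theorem 3 gives a negative answer when the link and the nonparametric component are bi-Lipschitz. It does not cover their smoother classes. Failures of the root-$n$ rate in other semiparametric problems go back to Ritov and Bickel [12].

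Our estimator combines the Isotron [13] with a version of Kruskal's monotone analysis of variance [14]. Its analysis starts from the regret interpretation of the Isotron by Hu, Tian and Yang [15]. The lower bound combines two classical ideas. Rotation numbers do not add under composition [16], and a product can be hidden by randomizing its factors [17].

## 2 Problem formulation

We use teaching evaluation as the running example. There are $d\ge3$ courses with unknown qualities $x^*\in\mathbb R^d$. Each is rated by $n$ students, and $N=nd$. Student $j$ in course $i$ reports
$$y_{ij}=\phi_{ij}(x_i^*+b_{ij}+z_{ij}).$$
Here $\phi_{ij}:\mathbb R\to[0,1]$ is a nondecreasing calibration function and $z_{ij}$ is noise. The pairs $(\phi_{ij},z_{ij})$ are i.i.d. from an unknown distribution.

The biases $b_{ij}$ are unknown numbers that obey a known partial ordering $\mathcal O$. Random biases independent of the pairs can be handled by conditioning. The *mean response* is $H(s)=\mathbb E\,\phi_{11}(s+z_{11})$.

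A function has *slopes in* $[a,b]$ if all its difference quotients lie in $[a,b]$. Our assumptions involve one constant $\kappa\ge1$.

**(A1) Shared levels.** There are known disjoint sets of students $G_1,\dots,G_r$ such that $\mathcal O$ places all of $G_k$ below all of $G_{k+1}$. Each $G_k$ contains at least $n/(\kappa r)$ students from every course.

**(A2) Gradual bias.** We have $x^*\in[-1,1]^d$. There are unknown numbers $-1\le t_0\le\dots\le t_r\le1$, with $t_k-t_{k-1}\le\kappa/r$, such that the biases in $G_k$ lie in $[t_{k-1},t_k]$. The *bias range* $L=t_r-t_0$ is positive.

**(A3) Responsive scale.** The function $H$ has slopes in $[1/\kappa,\kappa]$ on $[\min_i x^*_i+t_0,\ \max_i x^*_i+t_r]$.

The levels may be letter grades or blocks of a total ordering, and they need not contain every student. Grade distributions may differ between courses by constant factors, so sample means can remain misordered however large $n$ is. Assumption (A3) holds for some $\kappa$ if, for example, the calibration functions are nonconstant and the noise is Gaussian and independent of them.

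For bounds that are uniform in $x^*$ we need one more condition. Form the graph that joins two courses when their qualities differ by at most $L/3$. Let $\mu$ be the second smallest eigenvalue of its Laplacian.

**(A4) Connected qualities.** We have $L\ge1/\kappa$ and $\mu\ge d/\kappa$.

For example, $\mu=d$ when all qualities lie within $L/3$ of each other.

**Goal.** The origin and unit of the quality scale can be absorbed into the calibration functions. We therefore measure the error of an estimate by
$$\operatorname{err}(\hat x,x^*)=\inf_{a\ge0,\ c\in\mathbb R}\ \frac1d\|a\hat x+c\mathbf 1-x^*\|_2^2 .$$
Throughout, we write
$$\varepsilon^2=\frac1n+\frac1{r^2}+\frac1{N^{2/3}}.$$

## 3 Proposed estimator

Let $m=\min\{r,\lceil N^{1/3}\rceil\}$. For $d\times m$ matrices, put $\langle U,V\rangle=\frac1{dm}\sum_{i,k}U_{ik}V_{ik}$, with norm $\|\cdot\|$. Let $u\oplus v$ be the matrix with entries $u_i+v_k$, and let $\Pi$ be the orthogonal projection onto the space of such matrices. Functions act on matrices entrywise.

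**Averaging step.** Merge consecutive levels into $m$ blocks, each containing $\lfloor r/m\rfloor$ or $\lceil r/m\rceil$ levels. Let $\bar Y_{ik}$ be the mean rating of course $i$ in block $k$.

**Denoising step.** Start from $u^1=0\in\mathbb R^d$ and $v^1=0\in\mathbb R^m$. For $s=1,\dots,n^2$:

1. Round $u^s$ and $v^s$ down to multiples of $1/m$, obtaining $\tilde u^s$ and $\tilde v^s$.
2. Let $P^s$ be the closest matrix to $\bar Y$ of the form $h(\tilde u^s\oplus\tilde v^s)$ with $h$ nondecreasing. This is an isotonic regression. Put $R^s=P^s-\bar Y$.
3. Subtract $1/n$ times the row means of $R^s$ from $u^s$, and project onto $[-1,1]^d$ to obtain $u^{s+1}$.
4. Subtract $1/n$ times the column means of $R^s$ from $v^s$, and project onto $\{-1\le v_1\le\dots\le v_m\le1\}$ to obtain $v^{s+1}$.

Let $P$ be the average of the matrices $P^s$.

**Rescaling step.** Find the scale on which $P$ is most nearly additive:
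$$(\hat\psi,\hat\lambda)\in\operatorname*{argmin}_{\lambda\ge1,\ \psi\text{ with slopes in }[1,\lambda]}\ \|(I-\Pi)\psi(P)\|^2+\varepsilon^2\lambda^2. \tag{1}$$
Output the vector $\hat x$ of row means of $\hat\psi(P)$.

Problem (1) is a convex quadratic program in $\lambda$ and the values of $\psi$ at the entries of $P$. The estimator therefore runs in polynomial time. It does not use $\kappa$ or $L$.

## 4 Theoretical results

We first determine when quality can be recovered, and then how accurately. All proofs are in Appendix A.

### 4.1 The amount of bias needed for recovery

Let $\mathcal P_0$ be the list of gaps between consecutive distinct values of $x^*$, and let $\tau_0=0$. Call step $s$ *active* if $\mathcal P_s$ has at least two entries. At an active step, choose a smallest entry $p$, subtract it from every other entry, and delete any zeros. This gives $\mathcal P_{s+1}$, and we set $\tau_{s+1}=\tau_s+p$. Define
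$$L^*(x^*)=\sup_{s\text{ active}}\ (\tau_s+\max\mathcal P_s),$$
with $L^*=0$ if no step is active.

The quantity $\tau_s+\max\mathcal P_s+\min\mathcal P_s$ does not increase over active steps. Hence, when there are at least two gaps,
$$\max\mathcal P_0\le L^*\le\max\mathcal P_0+\min\mathcal P_0 .$$
For exactly two gaps $p$ and $q$, the procedure is Euclid's algorithm and
$$L^*=p+q-\gcd(p,q),$$
where the gcd is zero if $p/q$ is irrational. For instance, the qualities $(0,\,0.2,\,0.5)$ have threshold $0.4$.

**Theorem 1.** *Fix $x^*$ and $L>0$. Consider instances that satisfy (A1)–(A3) with these qualities and this bias range.*

*(a) If $L>L^*(x^*)$, then $\mathbb E\operatorname{err}(\hat x,x^*)\le C\varepsilon^2$, where $C$ depends only on $(x^*,L,\kappa)$.*

*(b) If $L<L^*(x^*)$, there is a vector $x'\notin\operatorname{span}\{\mathbf 1,x^*\}$, depending only on $(x^*,L)$, with the following property. Every such instance whose biases all lie in $[t_0,t_r]$ has the same rating distribution as an instance with qualities $x'$. The second instance has the same ordering and satisfies (A1)–(A3) with constant $2\kappa$.*

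Since $r\le n$, part (a) gives consistency as $r\to\infty$. In part (b), no estimator is consistent for both instances, even if it uses more than the mean ratings.

### 4.2 A uniform upper bound

**Theorem 2.** *Under (A1)–(A4), there is a constant $C$ depending only on $\kappa$ such that*
$$\mathbb E\operatorname{err}(\hat x,x^*)\le C\left(\frac1n+\frac1{r^2}+\frac1{(nd)^{2/3}}\right).$$

The first two terms would also appear in a simpler analysis. Average the $r$ level means of course $i$. The result has variance $O(1/n)$, and its expectation is within $O(1/r)$ of $\frac1r\sum_kH(x_i^*+t_k)$. This estimates an increasing bi-Lipschitz function of quality, which suffices for ranking. If $H$ is affine, it estimates quality itself.

The third term is thus the price of learning the scale. One might expect to remove it by a bias correction, since for fixed $d$ the target is finite-dimensional. The next result shows that at most a logarithmic factor can be gained.

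### 4.3 The cube-root barrier

**Theorem 3.** *There are absolute constants $\kappa_0,c>0$ such that the following holds. Let $\kappa\ge\kappa_0$, $d\ge3$ and $n\ge1$, and fix any partial ordering with levels satisfying (A1). For every estimator $\tilde x$, there is an instance satisfying (A2)–(A4) on which*
$$\mathbb E\operatorname{err}(\tilde x,x^*)\ge c\left(\frac1n+\frac1{r^2}+\frac1{(nd)^{2/3}\log^2(nd)}\right).$$
*The instance can be taken to have binary ratings $y_{ij}=\mathbf 1\{x_i^*+b_{ij}+z_{ij}\ge0\}$.*

Suppose that $r\ge\sqrt n$. If $d\ge\sqrt n$, the minimax error has order $1/n$, as it does for unbiased ratings on a known scale. If $d=o(\sqrt n/\log^3n)$, it has strictly larger order. For three courses, the root mean squared error is $n^{-1/3}$ up to a logarithm.

We outline the construction behind the third term. The qualities take three almost equally spaced values. The mean ratings at the third value trace the graph of a circle map, and its rotation number determines the ratio of the two quality gaps.

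We build this map from many short pieces, each encoding either the identity or a distorted half-turn. Three suitable half-turns compose to a rotation by an amount different from $3/2$. The rotation number therefore depends on the parities of the numbers of half-turns in consecutive runs of pieces. A parity spread over about $\log N$ noisy pieces is undetectable, but its effect on the qualities remains.

## 5 Discussion

On an unknown rating scale, outcome-induced bias is also a source of information. Under our assumptions, a large enough bias range turns ordinal ratings into measurements of quality. With fine outcome levels and many well-connected courses, not knowing the scale costs only a constant factor. With few courses, it changes the exponent of the rate.

**Open problems.** A factor $\log^2N$ separates the last terms of Theorems 2 and 3, and Theorem 1 does not cover $L=L^*$. Our lower bound uses the freedom to choose both the mean response and the shape of the bias. It would be useful to know how much smoothness of either restores the parametric rate. Other questions concern courses whose grade ranges overlap only in part, and calibration that depends on the outcome.

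## Appendix A: Proofs

### A.1 Analysis of the estimator

We begin with a maximal inequality.

**Lemma 4.** *Let $\xi\in\mathbb R^m$ have independent centered sub-Gaussian coordinates with variance proxy $\nu^2$. Let $\mathcal K\subset\mathbb R^m$ be finite and totally ordered by the coordinatewise order. For $\gamma>0$, put $W=\max_{q\in\mathcal K}(\xi^\top q-\gamma\|q\|_2^2)$. Then $\mathbb E\exp(c\gamma W/\nu^2)\le C$ for absolute constants $c,C>0$.*

*Proof.* Suppose that $q_0\le\dots\le q_J$ are $\delta$-separated points of $\mathcal K$ with norm at most $\rho$. Their increments are nonnegative vectors, so
$$J\delta^2\le\sum_j\|q_j-q_{j-1}\|_2^2\le\|q_J-q_0\|_2^2\le4\rho^2 .$$
Thus $\mathcal K_\rho=\{q\in\mathcal K:\|q\|_2\le\rho\}\cup\{0\}$ has covering number $\mathcal N(\delta)\le2+4\rho^2/\delta^2$. Dudley's inequality [18, Theorem 8.1.6] gives, with probability at least $1-2e^{-u^2}$,
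$$\max_{q\in\mathcal K_\rho}\xi^\top q\le C\nu\Big(\int_0^{2\rho}\sqrt{\log\mathcal N(\delta)}\,d\delta+u\rho\Big)\le C'\nu\rho(1+u).$$
Apply this with $\rho_j=2^j\nu/\gamma$ and $u^2=t+j$ for all $j\ge0$. With probability at least $1-4e^{-t}$, the objective on every shell $\rho_j/2<\|q\|_2\le\rho_j$ is at most
$$\frac{\nu^2}{\gamma}\Big(C'2^j\big(1+\sqrt{t+j}\big)-4^{j-1}\Big)\le C''\frac{\nu^2}{\gamma}(1+t).$$
The last bound also holds on $\mathcal K_{\rho_0}$. Integrating this tail bound proves the lemma. ∎

In the rest of this subsection, we assume (A1)–(A3), and $C$ depends only on $\kappa$. Redefine $H$ outside the interval in (A3) by continuing it with slope $1$. This does not affect the mean of any rating that the estimator uses. Now $H$ and $H^{-1}$ have slopes in $[1/\kappa,\kappa]$ on $\mathbb R$, and $H^{-1}([0,1])\subset[-3,3]$.

Let $\beta_0=t_0$, and let $\beta_k$ be the upper threshold of the last level in block $k$. Then $\beta_k-\beta_{k-1}\le2\kappa/m$. Put $\beta=(\beta_1,\dots,\beta_m)$, $\Theta=x^*\oplus\beta$ and $M=H(\Theta)$.

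**Lemma 5.** $\mathbb E\|P-M\|^4\le C\varepsilon^4$.

*Proof.* Write $\bar Y=M+E+\Xi$, where $\Xi=\bar Y-\mathbb E\bar Y$ and $|E_{ik}|\le2\kappa^2/m$. Each entry averages at least $n/(2\kappa m)$ ratings. By Hoeffding's lemma, the entries of $\Xi$ are independent and sub-Gaussian with proxy $\nu^2=\kappa m/n$. Note that $m^{-2}+(d+m)/N\le C\varepsilon^2$.

*Noise terms.* Let $\mathcal Q$ consist of all matrices $h(u\oplus v)$ of the following kind. The entries of $u$ and $v$ lie in $[-1,1]\cap\frac1m\mathbb Z$, and $v$ is nondecreasing. The map $h$ is nondecreasing from $[-2,2]\cap\frac1m\mathbb Z$ to $[-3,3]\cap\frac1m\mathbb Z$. There are at most $2^{10m+1}2^{3m}\le2^{14m}$ pairs $(h,v)$. With $\gamma=1/(8\kappa^3)$, define
$$S=\max_{Q\in\mathcal Q}\big\{\langle\Xi,Q-\Theta\rangle-\gamma\|Q-\Theta\|^2\big\}.$$
For fixed $(h,v)$, the maximization separates over the rows, which are independent. As $u_i$ increases, row $i$ of $Q-\Theta$ increases coordinatewise. Lemma 4 therefore gives
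$$\mathbb E\exp(c\gamma\,dm\,S/\nu^2)\le2^{14m}C^d .$$
It follows that $\mathbb ES_+^2\le C\big((d+m)/N\big)^2\le C\varepsilon^4$.

Next, $\|\Pi\Xi\|^2$ is at most the average squared row mean of $\Xi$ plus its average squared column mean. These means have proxies $\kappa/n$ and $\kappa m/N$. Jensen's inequality gives $\mathbb E\|\Pi\Xi\|^4\le C\varepsilon^4$.

*One iteration.* Let $\Delta_s=\|P^s-M\|$. Let $Q$ be $H^{-1}(P^s)$ rounded down to multiples of $1/m$. Then $Q\in\mathcal Q$ and $\|Q-\Theta\|\le\kappa\Delta_s+1/m$.

The residual of an isotonic regression sums to zero on each level set of the fit, so $\langle R^s,Q\rangle=0$. Also $P^s$ is the projection of $\bar Y$ onto a convex cone containing $\tilde u^s\oplus\tilde v^s$, so $\langle R^s,\tilde u^s\oplus\tilde v^s\rangle\ge0$. Consequently,
$$\langle R^s,Q-\Theta\rangle\le\langle R^s,\tilde u^s\oplus\tilde v^s-\Theta\rangle\le\langle R^s,u^s\oplus v^s-\Theta\rangle+\frac2m\big(\Delta_s+\|E\|+\|\Pi\Xi\|\big).$$
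In the other direction, the slope bounds and the definition of $S$ give
$$\langle R^s,Q-\Theta\rangle\ge\frac{\Delta_s^2}{\kappa}-\frac{\Delta_s}m-\|E\|\,\|Q-\Theta\|-S-\gamma\|Q-\Theta\|^2 .$$
Combine these bounds and use $C\Delta_s/m\le\Delta_s^2/(4\kappa)+C^2\kappa/m^2$. We obtain
$$\frac{\Delta_s^2}{2\kappa}\le\langle R^s,u^s\oplus v^s-\Theta\rangle+S+\|\Pi\Xi\|^2+\frac C{m^2}. \tag{2}$$

*Averaging.* Let $Z_s=\frac1d\|u^s-x^*\|_2^2+\frac1m\|v^s-\beta\|_2^2$, so that $Z_1\le2$. The entries of $R^s$ lie in $[-1,1]$, and projections onto convex sets are nonexpansive. Hence
$$Z_{s+1}\le Z_s-\frac2n\langle R^s,u^s\oplus v^s-\Theta\rangle+\frac2{n^2}.$$
Summing shows that the first term on the right of (2) has average at most $2/n$. By convexity, $\|P-M\|^2\le C(\varepsilon^2+S_++\|\Pi\Xi\|^2)$. Square this and take expectations. ∎

We next reduce the estimation error to a deterministic quantity. Given $x,w\in\mathbb R^d$ and locally bounded measurable functions $F,\chi$, define
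$$\delta_i^2=\int_0^L\big(F(x_i+t)-w_i-\chi(t)\big)^2dt,\qquad\mathcal E^2=\frac1d\sum_i\delta_i^2 .$$
Let $\Gamma(x,L)$ be the smallest constant such that, for all $(w,F,\chi)$,
$$\min_{a,c\in\mathbb R}\frac1d\|w-ax-c\mathbf 1\|_2^2\le\Gamma(x,L)\,\mathcal E^2 .$$
Set $\Gamma=\infty$ if there is no such constant.

**Lemma 6.** $\mathbb E\operatorname{err}(\hat x,x^*)\le C\big(\Gamma(x^*,L)+1/L\big)\varepsilon^2$.

*Proof.* Let $\Delta=\|P-M\|$. The pair $(\kappa H^{-1},\kappa^2)$ is feasible in (1), and $\kappa H^{-1}(M)=\kappa\Theta$ is additive. The optimal value is therefore at most $\kappa^4(\Delta^2+\varepsilon^2)$. In particular, $\hat\lambda^2\le\kappa^4(1+\Delta^2/\varepsilon^2)$.

Write $\Pi\hat\psi(P)=\hat x\oplus\hat v$. Then
$$\|\hat\psi(M)-\hat x\oplus\hat v\|\le\hat\lambda\Delta+\kappa^2(\Delta+\varepsilon).$$
Take $w=\hat x$ and $F(s)=\hat\psi(H(s+t_0))$. Set $\chi(t)=\hat v_k$ when $t+t_0\in(\beta_{k-1},\beta_k]$. The function $F$ has slopes in $[1/\kappa,\kappa\hat\lambda]$, and these intervals have length at most $2\kappa/m$. Thus $\mathcal E^2\le C\hat\lambda^2(\Delta^2+\varepsilon^2)$, and Lemma 5 gives $\mathbb E\,\mathcal E^2\le C\varepsilon^2$.

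It remains to rule out a small regression slope. Let $\sigma^2$ be the empirical variance of $x^*$. If $\sigma\le2\kappa\mathcal E/\sqrt L$, taking $a=0$ gives $\operatorname{err}\le\sigma^2\le4\kappa^2\mathcal E^2/L$.

Otherwise, put $\bar F(s)=\frac1L\int_0^LF(s+t)\,dt$. Up to a constant vector, $\hat x$ differs from $\bar F(x^*)$ by a vector with root mean square at most $\mathcal E/\sqrt L$. Since $\bar F$ has slopes at least $1/\kappa$, the least-squares slope of $\hat x$ on $x^*$ is at least
$$\frac1\kappa-\frac{\mathcal E}{\sigma\sqrt L}\ge\frac1{2\kappa}.$$
Dividing the residual by this slope gives $\operatorname{err}\le4\kappa^2\Gamma\mathcal E^2$. ∎

### A.2 Approximate periods

Fix $(x,w,F,\chi)$. For $0\le p\le\ell\le L$ and $p'\in\mathbb R$, define
$$D_\ell(p,p')=\|\chi(\cdot+p)-\chi(\cdot)-p'\|_{L^2[0,\ell-p]}.$$
Note that $D_\ell(0,p')=\sqrt\ell\,|p'|$. If $p=x_j-x_i\in[0,L]$, then $F(x_i+t+p)=F(x_j+t)$, and so
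$$D_L(x_j-x_i,\ w_j-w_i)\le\delta_i+\delta_j. \tag{3}$$

**Lemma 7.** *Let $p,q\ge0$.*

*(a) If $p\le q<\ell$, then $D_{\ell-p}(q-p,\,q'-p')\le D_\ell(p,p')+D_\ell(q,q')$.*

*(b) If $p+q<\ell$, then*
$$|qp'-pq'|\le\frac{qD_\ell(p,p')+pD_\ell(q,q')}{\sqrt{\ell-p-q}} .$$

*Proof.* For (a), apply the triangle inequality on $[0,\ell-q]$ to
$$\chi(t+q-p)-\chi(t)=[\chi(t+q)-\chi(t)]-[\chi(t+q)-\chi(t+q-p)].$$
For (b), let $s\in[0,\ell-p-q]$. Writing both sides in terms of an antiderivative of $\chi$ shows that
$$\int_0^q[\chi(s+u+p)-\chi(s+u)]\,du=\int_0^p[\chi(s+u+q)-\chi(s+u)]\,du .$$
Average over $s$. By Cauchy–Schwarz in $s$, the left side is then within $qD_\ell(p,p')/\sqrt{\ell-p-q}$ of $qp'$. The right side is within the corresponding distance of $pq'$. ∎

### A.3 Proof of Theorem 1

Write $x=x^*$ and $\ell_s=L-\tau_s$. We attach a real *label* $q'$ to each entry $q$ of $\mathcal P_s$. When the procedure replaces $q$ by $q-p$, its label becomes $q'-p'$.

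**Part (a).** By Lemma 6, it suffices to show that $\Gamma(x,L)<\infty$. Let $\delta=\max_i\delta_i\le\sqrt d\,\mathcal E$. Implied constants below depend only on $x$, $L$ and the number of steps taken.

By (3), equal qualities have values of $w$ within $O(\delta)$ of each other. We may therefore keep one course for each distinct quality. If at most two remain, an affine function fits them exactly. Otherwise, label each gap by the corresponding difference of $w$.

Since $L>L^*$, we have $\ell_s>\max\mathcal P_s$ at every active step. By (3), Lemma 7(a) and induction, every entry at an active step satisfies $D_{\ell_s}(q,q')=O(\delta)$. By the same lemma, every deleted entry has label $O(\delta)$.

We claim that at some step, determined by $(x,L)$, there is a number $a$ such that
$$q'=aq+O(\delta)\quad\text{for every entry }q. \tag{4}$$
If the procedure stops, one positive entry remains and (4) is immediate. Otherwise, $\sum_s\min\mathcal P_s\le L^*$, so at some step the smallest entry $p$ is less than $L-L^*$. At this step $p+q<\ell_s$ for every entry $q$. Lemma 7(b) then gives (4) with $a=p'/p$.

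Undoing a step only adds entries and their labels, and restores deleted entries whose labels were $O(\delta)$. Hence (4) also holds at step $0$. Summing over the gaps gives $w_i=ax_i+c+O(\delta)$ for every $i$, as required.

**Part (b).** A *solution at step $s$* consists of labels and a Lipschitz function $\chi$ on $[0,\ell_s]$ such that
$$\chi(t+q)=\chi(t)+q'\quad\text{whenever }q\in\mathcal P_s\text{ and }t,\,t+q\in[0,\ell_s].$$
Call it *nontrivial* if the labels are not proportional to the entries.

Let $s$ be the first active step with $\ell_s<\max\mathcal P_s$. Such a step exists because $L<L^*$, and its minimality gives $\ell_s\ge0$. Take $\chi=0$, give one largest entry the label $1$, and give all other entries the label $0$. This is a nontrivial solution at step $s$.

We now pass from a solution at step $j+1\le s$ to one at step $j$. Let $p$ be the entry subtracted at step $j$. Extend $\chi$ from $[0,\ell_j-p]$ by setting
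$$\chi(t)=\chi(t-p)+p'\quad\text{on }[p,\ell_j].$$
If the two intervals overlap, the definitions agree because $p\in\mathcal P_{j+1}$. If they do not, interpolate linearly between them.

Give each other entry $q$ the label $q'=(q-p)'+p'$, where deleted entries have label zero. For $t\in[0,\ell_j-q]$,
$$\chi(t+q)=\chi(t+q-p)+p'=\chi(t)+q'.$$
This solution is nontrivial, since proportional labels would remain proportional after a step. Repeating the argument gives a nontrivial solution at step $0$.

Choose $w$ to be equal on equal qualities, with consecutive differences given by the labels. Then $w\notin\operatorname{span}\{\mathbf 1,x\}$. The formulas $F(x_i+t)=w_i+\chi(t)$, for $t\in[0,L]$, agree on overlaps of consecutive intervals and hence on all overlaps. Extend $F$ to a Lipschitz function on $\mathbb R$.

For a small $\eta>0$, put
$$x'=\tfrac23(x+\eta w),\qquad b'=\tfrac23\big(b+\eta\chi(b-t_0)\big),\qquad\Psi(s)=\tfrac23\big(s+\eta F(s-t_0)\big).$$
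Then $x_i'+b'_{ij}=\Psi(x_i+b_{ij})$. Choose $\eta$ so that $\Psi$ and $b\mapsto b'$ have slopes in $[1/2,1]$, and so that the new qualities and thresholds lie in $[-1,1]$. The new biases obey $\mathcal O$.

Finally, set $\phi'_{ij}(s)=\phi_{ij}(\Psi^{-1}(s)+z_{ij})$ and $z'_{ij}=0$. Every rating is unchanged. The new mean response is $H\circ\Psi^{-1}$, so (A1)–(A3) hold with constant $2\kappa$. ∎

### A.4 Proof of Theorem 2

Orient each edge $e=(i,j)$ of the graph in (A4) so that $p_e=x^*_j-x^*_i\in[0,L/3]$. Let $p'_e=w_j-w_i$ and $D_e=\delta_i+\delta_j$. By Lagrange's identity, (3) and Lemma 7(b),
$$\|p\|_2^2\,\min_a\|p'-ap\|_2^2=\frac12\sum_{e,f}(p_fp'_e-p_ep'_f)^2\le\frac6L\|p\|_2^2\|D\|_2^2 .$$
Thus $\min_a\|p'-ap\|_2^2\le6\|D\|_2^2/L$. If $p=0$, the same bound follows directly from (3).

We have $\|D\|_2^2\le2d\sum_i\delta_i^2$. Moreover, $\|p'-ap\|_2^2$ is the Laplacian quadratic form of $w-ax^*$, so it is at least $\mu\min_c\|w-ax^*-c\mathbf 1\|_2^2$. Therefore
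$$\Gamma(x^*,L)\le\frac{12d}{L\mu}\le12\kappa^2 .$$
Lemma 6 completes the proof. ∎

### A.5 Proof of Theorem 3

It suffices to prove a lower bound for each of the three terms separately. All constants in this subsection are absolute.

Assign to each student the largest $k$ such that some member of $G_k$ is below or equal to that student, or $k=1$ if there is none. This assignment respects $\mathcal O$ and equals $k$ on $G_k$. In all our instances, a student assigned to level $k$ has bias $t_k$.

We specify an increasing continuous function $H$ with values in $[1/4,3/4]$ on a bounded interval, and extend it to the distribution function of $-z_{ij}$. The binary ratings then have means $H(x^*_i+b_{ij})$. For means in this range,
$$\mathrm{KL}\big(\mathrm{Ber}(p),\mathrm{Ber}(q)\big)\le\tfrac{16}3(p-q)^2. \tag{5}$$

#### Step 1: The term $1/n$

Take $t_k=k/r$ and $H(s)=1/2+s/8$ on $[-2,2]$. Form $\lfloor d/2\rfloor$ pairs of courses. Give each pair the qualities $\pm(\alpha,-\alpha)$ with independent uniform signs, where $\alpha=1/(6\sqrt n)$. A remaining course has quality zero. Assumptions (A2)–(A4) hold for $\kappa\ge8$.

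By (5) and Pinsker's inequality, flipping one sign changes the law of the data by at most $1/2$ in total variation. Any estimator therefore ties or misorders each pair with probability at least $1/4$. Such a pair contributes at least $2\alpha^2$ to $\|a\tilde x+c\mathbf 1-x^*\|_2^2$, for all $a\ge0$ and all $c$. The risk is at least $\alpha^2/6=1/(216n)$.

#### Step 2: Three half-turns

**Lemma 8.** *There are increasing bi-Lipschitz bijections $J_1,J_2,J_3$ of $\mathbb R$, and a number $\theta$ with $|\theta|\ge1/4$, such that for all $t$ and $l$,*
$$J_l(t+1)=J_l(t)+1,\qquad t<J_l(t)<t+1,\qquad J_l(J_l(t))=t+1,$$
$$J_1\circ J_2\circ J_3(t)=t+\tfrac32+\theta .$$

*Proof.* Consider the identity
$$\begin{pmatrix}5&-13\\2&-5\end{pmatrix}\begin{pmatrix}-18&48\\-7&18\end{pmatrix}\begin{pmatrix}0&-6\\1&0\end{pmatrix}=6\begin{pmatrix}1&-1\\1&1\end{pmatrix}.$$
Each factor has trace zero and positive determinant. Its square is therefore scalar, and it has no real eigenvector.

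Identify $t\in\mathbb R/\mathbb Z$ with the line through the origin at angle $\pi t$. Each factor acts on these lines as a smooth orientation-preserving involution without fixed points. Let $J_l$ be its lift to $\mathbb R$ with $t<J_l(t)<t+1$. Its derivative is positive and periodic, so it is bi-Lipschitz. The number $J_l(J_l(t))-t$ is an integer strictly between $0$ and $2$, and hence equals $1$.

The product rotates lines by $\pi/4$. Thus $J_1\circ J_2\circ J_3$ is translation by $k+1/4$ for some integer $k$. Take $\theta=k-5/4$. ∎

#### Step 3: Encoding bits in the scale

Fix integers $K\ge3$ and $T\ge1536K$, and let $V=3KT$. Divide the *cells* $0,\dots,V-1$ into $T$ consecutive *segments*. Divide each segment into three consecutive *runs* of $K$ cells.

Give each cell $j$ a bit $\omega_j$. We require that the bit sums of the three runs in a segment have the same parity, and we call the segment even or odd accordingly. If cell $j$ lies in the $l$th run of its segment, let $A_j=J_l$ when $\omega_j=1$, and let $A_j$ be the identity otherwise. Extend these definitions to all $j\ge0$ with period $V$. Put $\Phi_j=A_0\circ\dots\circ A_{j-1}$, with $\Phi_0$ the identity.

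By Lemma 8, the composition over a segment is a translation. Its amount is half the bit sum of the segment, plus $\theta$ if the segment is odd. Hence $\Phi_V(t)=t+\Sigma$, where
$$\Sigma=\frac12\sum_{j<V}\omega_j+\theta\cdot\#\{\text{odd segments}\}. \tag{6}$$
We have $0\le\Sigma\le V$, because each $A_j$ moves points forward by at most $1$. Also, every $\Phi_j$ is a translation composed with at most three of the maps $J_l$. The maps $\Phi_j$ are therefore uniformly bi-Lipschitz.

Define $F_j$ on $[0,3]$ to be the identity on $[0,1]$, equal to $A_j$ on $[2,3]$, and linear in between. Define $f$ on $[0,\infty)$ by
$$f(2j+t)=2j+\Phi_j(F_j(t)),\qquad t\in[0,3].$$
These formulas are consistent. Indeed, for $t\in[2,3]$ the right side equals $2(j+1)+\Phi_{j+1}(t-2)$, which is the formula for the next cell.

We have $f(0)=0$, and $f$ has slopes in $[1/\kappa_1,\kappa_1]$ for an absolute constant $\kappa_1\ge1$. Put $\Lambda=2V+\Sigma\in[2V,3V]$. Since $\Phi_{j+V}=\Phi_j+\Sigma$, and since $\Phi_j$ commutes with translation by $1$,
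$$f(g+2V)=f(g)+\Lambda, \tag{7}$$
$$f^{-1}\big(f(2j+t)+1\big)=2j+F_j^{-1}\big(F_j(t)+1\big)\quad\text{for }t\in[0,2]. \tag{8}$$
In (8) we used $F_j(t)+1\in[1,F_j(3)]$. The right side of (8) depends only on the bit $\omega_j$, although $f$ depends on all earlier bits.

#### Step 4: The instances

Let $h=1/(21V)$, $g_k=14Vk/r$ and $t_k=hf(g_k)$. By (7), $L=7h\Lambda\in[2/3,1]$. Divide the courses into three fixed types, each of size at least $\lfloor d/3\rfloor\ge d/5$. Give the types the qualities
$$0,\qquad h\Lambda,\qquad h(2\Lambda+1).$$
These lie within $L/3$ of each other. With $\rho=1/(8\kappa_1)$, define
$$H(s)=\tfrac12+\rho h\,f^{-1}(s/h),\qquad s\in[0,2].$$
This function takes values in $[1/2,3/4]$. Assumptions (A2)–(A4) hold for every $\kappa\ge\kappa_0:=8\kappa_1^2$.

Write $g_k=2j+t$ with $t\in[0,2)$. By (7) and (8), the mean ratings of the three types at level $k$ are
$$\tfrac12+\rho hg_k,\qquad\tfrac12+\rho h(g_k+2V),\qquad\tfrac12+\rho h\big(4V+2j+F_j^{-1}(F_j(t)+1)\big).$$
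Say that the students at this level *belong to cell $j\bmod V$*. This assignment does not depend on the bits, and the law of each rating depends only on the bit of its cell.

Let $N_j$ be the number of students in cell $j$. Let $\mathbb P_{j,0}$ and $\mathbb P_{j,1}$ be the two possible joint laws of their ratings. Flipping the bit changes each mean by at most $2\rho h\le h/4$. By (5) and Pinsker's inequality,
$$v_j:=\mathrm{TV}(\mathbb P_{j,0},\mathbb P_{j,1})\le\min\{1,\ h\sqrt{N_j}\}. \tag{9}$$

#### Step 5: Two priors

Choose a set $\mathcal S$ of at least $T/2$ segments. Under the first prior, the runs are independent and uniform among strings of even parity. The second prior is the same, except that the runs in $\mathcal S$ have odd parity. Let $\mathbb Q_0$ and $\mathbb Q_1$ be the resulting laws of the ratings.

Within one run, the difference between the even and odd mixtures is the signed measure
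$$2^{1-K}\bigotimes_{j\text{ in the run}}(\mathbb P_{j,0}-\mathbb P_{j,1}).$$
Their total variation distance is therefore exactly $\prod_jv_j$. By independence of the runs,
$$\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\le\sum_{\text{runs in }\mathcal S}\ \prod_{j\text{ in the run}}v_j. \tag{10}$$

**Claim.** *If the right side of (10) is at most $1/2$, every estimator has risk at least $c/(KV)^2$ on some instance.*

To prove the claim, note that the bits are uniform and pairwise independent under both priors, because $K\ge3$. By (6), $\Lambda$ has variance $V/16$ under each prior, and its two means differ by at least $T/8$. By Chebyshev's inequality, it deviates from its mean by more than $T/32$ with probability at most $192K/T\le1/8$.

The ratio of the second quality gap to the first is $\varrho=1+1/\Lambda$. Thus there are two fixed sets, at distance at least
$$\frac{T/16}{9V^2}=\frac1{432KV},$$
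that contain $\varrho$ with probability at least $7/8$ under the respective priors.

Given an estimate $\tilde x$, average it within each type and form the corresponding ratio $\tilde\varrho$. Define $\tilde\varrho$ arbitrarily if its denominator vanishes. Let $\zeta=10^{-6}/(KV)$.

Suppose that $\operatorname{err}(\tilde x,x^*)<\zeta^2$. Then some affine image of $\tilde x$ has all three averages within $\sqrt5\,\zeta$ of the truth. The first gap is at least $2/21$ and $\varrho\le2$, so
$$|\tilde\varrho-\varrho|\le150\zeta<\frac1{864KV}.$$

Consider the test that chooses the set nearer to $\tilde\varrho$. It is correct whenever $\varrho$ lies in its set and $\operatorname{err}<\zeta^2$. The two error probabilities of any test sum to at least $1-\mathrm{TV}(\mathbb Q_0,\mathbb Q_1)\ge1/2$. Hence the probabilities of $\{\operatorname{err}\ge\zeta^2\}$ under the two priors sum to at least $1/4$. Some instance has risk at least $\zeta^2/8$, which proves the claim.

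#### Step 6: The remaining two terms

For the term $1/r^2$, take $K=3$ and $T=\max\{2r,4608\}$. The students occupy at most $r$ cells, so at least half of the segments are empty. Let $\mathcal S$ be the set of empty segments. Then the right side of (10) is zero and $KV\le Cr$. The claim gives the lower bound $c/r^2$.

For the last term, take
$$K=\lceil30\log N\rceil,\qquad T=\max\{\lceil N^{1/3}/K\rceil,\ 1536K\}.$$
Since $N\ge3$, we have $K\ge33$. Since $\log^2N\le CN^{1/3}$, we have $N^{1/3}\le V\le CN^{1/3}$.

Let $\mathcal S$ be the set of segments with at most $2N/T$ students. There are at least $T/2$ of them. In each of their runs, at least $K/2$ cells have $N_j\le4N/(KT)=12N/V$. For these cells, (9) gives
$$v_j\le\frac{\sqrt{12N/V^3}}{21}<e^{-1}.$$
The right side of (10) is therefore at most
$$3Te^{-K/2}\le3\big(e^{K/30}+1536K\big)e^{-K/2}<\tfrac12 .$$
The claim gives the lower bound $c/(KV)^2\ge c'N^{-2/3}/\log^2N$, which completes the proof. ∎
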